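\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{microtype}
\usepackage{hyperref}
\hypersetup{hidelinks}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\Ball}{\mathcal B^{\sharp}}
\newcommand{\Mm}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\Rad}{\widehat{\mathfrak R}}
\DeclareMathOperator{\mass}{mass}
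\DeclareMathOperator{\dist}{dist}

\title{Minimax Greedy Neural Learning from Mixed-Resolution Samples\\
on Infinite-Dimensional Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately a shallow neural model with infinite-dimensional
inputs can be learned when the training examples are recorded at different
resolutions. The targets form the weighted variation class of Bern\'a, Falc\'o and
Mond\'ejar, whose guarantees assume one common resolution. For a coordinate
envelope $\alpha\in\ell^2$, the answer is governed by
$\Lambda(\tau)=\sum_j\min\{\tau,\alpha_j^2\}$. The errors made by truncating the
normalized neurons have size $\eta_N$, the norm of the discarded envelope, but their
worst-case Rademacher complexity has exact order
$\min\{\eta_N,\sqrt{\Lambda(\eta_N^2)/n}\}$. If $n(\tau)$ examples are resolved to
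squared accuracy $\tau$, a multilevel greedy procedure has risk at most
$\sup_\tau\min\{\tau,\sqrt{\Lambda(\tau)/n(\tau)}\}$, up to one logarithm. This is
the minimax risk up to logarithms for every list of resolutions when the envelope
decays at most polynomially, and up to constants when fine examples are scarce. For
the envelope $1/j$, risk $\eps$ requires a total resolution of exact order
$\eps^{-5/2}$, even with adaptive refinement; with a common resolution the exponent
is $3$.
\end{abstract}

\section{Introduction}

A collection of curves, fields or simulated states is seldom recorded at a single
resolution. Coarse observations are cheap and plentiful, and fine ones are
expensive and rare. To obtain a homogeneous sample one can discard the coarse
examples, or one can downsample the fine ones. Both choices throw information away.

Bern\'a, Falc\'o and Mond\'ejar \cite{bfm} recently gave a quantitative theory for
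the homogeneous case. Their inputs have coordinates bounded by a square-summable
envelope $\alpha$, their targets are mixtures of parameter-normalized neurons
$\psi_\theta$, and each of $n$ examples is observed through its first $N$
coordinates. Two estimates drive their analysis. Truncating a neuron changes it by
at most $\eta_N=(\sum_{j>N}\alpha_j^2)^{1/2}$, and the truncated neurons
$\psi_{\theta,N}$ have Rademacher complexity $O(n^{-1/2})$ uniformly in $N$, up to a
doubly logarithmic factor. The resulting squared error is essentially
$\eta_N^2+n^{-1/2}$.

This paper asks what the best possible error is when example $i$ is observed at its
own resolution $N_i$.

Coarse examples carry information about $\psi_{\theta,N}$, so the fine ones are
needed only for the correction $\psi_\theta-\psi_{\theta,N}$. One might expect the
two estimates above to multiply, giving this correction the complexity
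$\eta_N/\sqrt n$. That is true for linear functionals, but false for neurons. A
neuron passes on the contribution of the tail only where it is active, and the
active region has to be located to precision $\eta_N$. The correct quantity turns
out to be the norm of the envelope \emph{clipped} at height $\eta_N$. With
\[
\Lambda(\tau)=\sum_{j\ge1}\min\{\tau,\alpha_j^2\},
\]
the complexity of the correction is $\min\{\eta_N,\sqrt{\Lambda(\eta_N^2)/n}\}$, up
to constants and for every envelope.

The same function determines the statistical problem. If $n(\tau)$ examples are
resolved to squared accuracy $\tau$, then Theorem~\ref{thm:main} gives
\[
\text{minimax risk}
\;\approx\;
\sup_\tau\ \min\Bigl\{\tau,\sqrt{\Lambda(\tau)/n(\tau)}\Bigr\}.
\]
For envelopes that decay at most polynomially, this holds up to logarithmic factors
for every list of resolutions. In words, risk $\eps$ is attainable when, and only
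when, about $\Lambda(\tau)/\eps^2$ examples are resolved to accuracy $\tau$ at each
scale $\tau\ge\eps$.

Consider the quasi-Polish envelope $\alpha_j=1/j$ of \cite{bfm}. The balance
proposed there reaches risk about $n^{-1/2}$ by observing all $n$ examples at
resolution $\sqrt n$. We show that order $n^{3/4}$ of them at that resolution are
necessary and sufficient, provided the others are suitably graded. The total number
of recorded coordinates falls from $n^{3/2}$ to $n^{5/4}$, and no adaptive
acquisition rule can improve this order.

Several known ideas enter the proofs. Telescoping across resolutions is the
multilevel Monte Carlo method of Heinrich \cite{heinrich} and Giles \cite{giles},
whose near-optimality for infinite-dimensional quadrature was studied in
\cite{creutzig}. Multilevel training was proposed in \cite{lye} and, for neural
operators, in \cite{rowbottom}; the latter estimates a gradient at a fixed parameter
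under a Lipschitz assumption on that gradient. Attribute-efficient regression
\cite{cesabianchi,kukliansky} concerns linear predictors and lets the learner pick
individual coordinates. The function $\Lambda$ appears in Mendelson's localized
complexity of kernel classes \cite{mendelson}, and $\Lambda(\tau)/\tau$ is a version
of the margin-adapted dimension of Sabato, Srebro and Tishby \cite{sabato}. We use
their splitting into a finite-dimensional part and a norm-bounded part, and avoid
logarithmic losses by generic chaining. Sinusoidal ridge functions were used for
minimax lower bounds by Klusowski and Barron \cite{klusowski}. We know of no earlier
matching bounds for a neural class under a general list of resolutions.

The results are the following.
\begin{enumerate}[label=(\roman*)]
\item We find the exact order of the Rademacher complexity of the truncation errors,
for every square-summable envelope (Theorem~\ref{thm:rad}).

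\item We construct a greedy estimator for mixed-resolution samples and bound its
risk, for scalar and Hilbert-valued responses (Theorems~\ref{thm:upper}
and~\ref{thm:vector}).

\item We prove a lower bound in terms of the number of fine examples alone. It
allows unlimited coarse data and adaptive refinement (Theorem~\ref{thm:lower}).

\item We deduce the minimax formula, the value of coarse data in a two-resolution
sample, and the optimal acquisition cost (Theorem~\ref{thm:main} and
Corollaries~\ref{cor:two} and~\ref{cor:cost}).
\end{enumerate}

Sections~\ref{sec:setting} and~\ref{sec:atoms} describe the observations and the
target class. Section~\ref{sec:rad} treats the truncation errors,
Section~\ref{sec:greedy} the estimator, and Section~\ref{sec:lower} the lower bound.
These are combined in Section~\ref{sec:main}, and Section~\ref{sec:hilbert} covers
vector responses.

\section{Mixed-resolution setting}\label{sec:setting}

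Fix a positive nonincreasing sequence $\alpha\in\ell^2$. All functions considered
depend on an input only through its coordinates, so we take
\[
\X=\prod_{j\ge1}[-\alpha_j,\alpha_j],
\qquad
H(x)=(h_1(x),h_2(x),\ldots)=x\in\ell^2 .
\]
For $0\le N\le\infty$, let $P_N$ retain the first $N$ coordinates, and put
$H_N=P_NH$. Define
\[
\eta_N^2:=\sum_{j>N}\alpha_j^2,
\qquad
\Lambda(\tau):=\sum_{j\ge1}\min\{\tau,\alpha_j^2\},
\qquad
D(\tau):=\frac{\Lambda(\tau)}\tau .
\]
The function $\Lambda$ is nondecreasing, while $D$ is nonincreasing and tends to
infinity as $\tau\downarrow0$. For $0<\tau\le\norm\alpha^2$,
\begin{equation}
\tau\le\Lambda(\tau)\le\norm\alpha^2,
\qquad
\Lambda(\tau)=d\tau+\eta_d^2
\quad\text{with }d=\#\{j:\alpha_j^2>\tau\}.
\label{eq:Lambda}
\end{equation}
For a law $\mu$ on $\X$, we measure the discarded tail by the operator norm of its
second moment,
\[
r_N(\mu):=\sup_{\norm w\le1}\int\ip w{(I-P_N)H}^2\,d\mu .
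\]
The distribution-dependent squared tail in \cite{bfm} is the trace of the same
operator.

\begin{assumption}[Input laws]\label{ass:laws}
We work in one of two models.
\begin{enumerate}
\item[(G)] The law $\mu$ is arbitrary. We set $r_N:=\eta_N^2$.
\item[(O)] The envelope is $\alpha_j=j^{-s}$ with $s>1/2$, and
$\int h_ih_j\,d\mu=0$ for $i\ne j$. We set $r_N:=\alpha_{N+1}^2$.
\end{enumerate}
\end{assumption}

Model (G) is the setting of the theorems of \cite{bfm}, and (O) contains the law
used in their experiments. In both, $r_N(\mu)\le r_N$ and
$\alpha_{N+1}^2\le r_N$. We put $r_\infty=0$ and
$J(\tau):=\min\{N:r_N\le\tau\}$.

\begin{definition}[Resolution profile]
A profile is a list $\mathbf N=(N_1,\ldots,N_n)$ with $1\le N_i\le\infty$. Given
i.i.d.\ pairs $(X_i,Y_i)$, the learner observes $(H_{N_i}(X_i),Y_i)_{i\le n}$. We
write
\[
n(\tau):=\#\{i:r_{N_i}\le\tau\}=\#\{i:N_i\ge J(\tau)\}.
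\]
\end{definition}

Unless stated otherwise, the positive constants $c,C$ and those implicit in $\asymp$
depend only on $\alpha$ and may change from line to line. A positive number divided
by zero is $+\infty$.

\subsection{Power envelopes as an example}

If $\alpha_j=j^{-s}$, comparison with integrals gives, for $N\ge1$ and
$0<\tau<r_0$,
\begin{equation}
\Lambda(\tau)\asymp\tau^{1-1/(2s)},
\qquad
r_N\asymp N^{-\beta},
\qquad
J(\tau)\asymp\tau^{-1/\beta},
\qquad
\beta:=\begin{cases}2s-1&\text{in (G)},\\2s&\text{in (O)}.\end{cases}
\label{eq:power}
\end{equation}
The quasi-Polish envelope is the case $s=1$.

\section{Normalized atoms and coordinate groups}\label{sec:atoms}

We use the dictionary of \cite{bfm}. Let $\rho(t)=t_+/(1+t_+)$, and for
$\theta=(w,b)\in\Pcal=\ell^2\oplus\R$ let
\[
\psi_{\theta,N}(x):=\frac{\rho(b+\ip w{H_N(x)})}{1+\norm\theta},
\qquad
\psi_\theta:=\psi_{\theta,\infty}.
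\]
These functions take values in $[0,1]$ and are continuous in $\theta$. Suprema over
$\theta$ may therefore be restricted to a countable dense set, which settles their
measurability. Since $\rho$ is $1$-Lipschitz,
\begin{equation}
|\psi_\theta-\psi_{\theta,N}|\le\eta_N,
\qquad
\norm{\psi_\theta-\psi_{\theta,N}}_{L^2(\mu)}^2\le r_N(\mu).
\label{eq:trunc}
\end{equation}

\begin{definition}[Weighted ball and minimax risk]
Let $\Ball(V)$ consist of the functions $\int\psi_\theta\,d\lambda(\theta)$, where
$\lambda$ is a signed Borel measure with $|\lambda|(\Pcal)\le V$. The
\emph{worst-case risk} of a learner $\widehat f$ is the supremum of
$\E\|\widehat f-f_\star\|_{L^2(\mu)}^2$ over the laws of $(X,Y)$ for which $\mu$
belongs to the model, $|Y|\le1$, and $f_\star=\E[Y\mid X]$ has a version in
$\Ball(1)$. The minimax risk $\Mm(\mathbf N)$ is the infimum of this quantity over
all learners with profile $\mathbf N$.
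\end{definition}

The lower bounds need two elementary constructions. The first is a change of
activation, of the kind studied in \cite{heeringa}.

\begin{lemma}[Rectified affine functions]\label{lem:relu}
Let $K=(1+\norm\alpha^2)^{1/2}$. For every $\theta=(w,b)$, the function
$(b+\ip wH)_+$ belongs to $\Ball(12K\norm\theta)$, with a representing measure that
depends measurably on $\theta$.
\end{lemma}

\begin{proof}
The measure $\nu(du)=2(1+u)^{-3}\mathbf 1_{[0,1]}(u)\,du$ has mass $3/4$.
Integration by parts shows that $t_+=\rho(t)+\int(t-u)_+\,\nu(du)$ for $t\le1$.
Iterating this identity gives
\[
t_+=\int_{[0,1]}\rho(t-u)\,U(du)\quad(t\le1),
\qquad
U:=\sum_{i\ge0}\nu^{*i},
\]
and $U$ has total mass $4$. For $\theta\ne0$, substitute
$t=(b+\ip wH)/(K\norm\theta)\le1$. Each $\rho(t-u)$ is then a neuron with parameter
norm at most $2$, and hence an atom multiplied by at most $3$.
\end{proof}

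The second construction makes many small coordinates act as a single larger one.
For a set $I$ of indices, write $\mass(I)=\sum_{j\in I}\alpha_j^2$, and call
$\sum_{j\in I}\min\{\tau,\alpha_j^2\}$ its \emph{clipped mass}.

\begin{lemma}[Grouping]\label{lem:group}
A set of indices with clipped mass $\Lambda'$ contains $g\ge(\Lambda'/\tau-1)/2$
disjoint groups, each of mass at least $\tau$ and clipped mass at most $2\tau$.
Moreover, if $I_a$ are disjoint sets and $h_j(x)=\alpha_j\zeta_a$ for $j\in I_a$,
then
\begin{equation}
\sum_av_a\zeta_a=\ip w{H(x)},
\qquad
\norm w^2=\sum_a\frac{v_a^2}{\mass(I_a)},
\label{eq:lift}
\end{equation}
for a vector $w$ that depends on $(v_a)$ but not on $(\zeta_a)$.
\end{lemma}

\begin{proof}
Run through the indices in order, and close the current group as soon as its clipped
mass reaches $\tau$. What remains has clipped mass at most $\tau$, so
$\Lambda'\le(2g+1)\tau$. For \eqref{eq:lift}, take $w_j=v_a\alpha_j/\mass(I_a)$ on
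$I_a$ and $w_j=0$ elsewhere.
\end{proof}

\section{Rademacher complexity of the truncation error}\label{sec:rad}

Fix a sample $S=(x_1,\ldots,x_n)\in\X^n$ with empirical law $\mu_S$, and write
$\norm\cdot_S$ for the norm of $L^2(\mu_S)$. With independent uniform signs
$\sigma_i$, let
$\Rad_S(\mathcal F)=\E_\sigma\sup_{f\in\mathcal F}n^{-1}\sum_i\sigma_if(x_i)$.
For a pseudometric space $T$, recall that
\[
\gamma_2(T)=\inf\ \sup_{t\in T}\sum_{k\ge0}2^{k/2}\dist(t,T_k),
\]
where the infimum is over subsets with $|T_0|=1$ and $|T_k|\le2^{2^k}$. We use four
published facts. Their constants are absolute.

\begin{enumerate}[label=(F\arabic*)]
\item If a real process satisfies
$\Pr(|X_t-X_{t'}|>u)\le2\exp(-u^2/(2\dist(t,t')^2))$, then
$\E\sup_{t,t'}|X_t-X_{t'}|\le C\gamma_2(T)$. For a centered Gaussian process with its
canonical pseudometric, $\gamma_2(T)\le C\,\E\sup_tX_t$ \cite[Chapter~2]{talagrand}.

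\item For vectors $v_i$ in a Hilbert space,
$\Pr(\|\sum_i\sigma_iv_i\|>u)\le2\exp(-u^2/(2\sum_i\norm{v_i}^2))$ \cite{pinelis}.

\item Suppose that membership in a family of sets with $p$ real parameters is given
by a Boolean formula in a bounded number of polynomial inequalities of bounded
degree. Then the family has VC dimension $O(p)$ \cite{goldberg}.

\item A class whose subgraphs have VC dimension at most $v\ge1$, and which has an
envelope of $L^2(\mu_S)$-norm at most $R$, has a $\delta R$-net with at most
$(C/\delta)^{Cv}$ elements for $0<\delta<1$ \cite[Theorem~2.6.7]{vdvw}.
\end{enumerate}

The next lemma includes the multipliers that arise from the squared loss.

\begin{lemma}[Chaining for increments]\label{lem:chain}
Let $0\le d\le N<\infty$, $N\le M\le\infty$ and $0\le M'\le\infty$. If
$y_1,\ldots,y_n$ lie in the unit ball of a Hilbert space, then, with $C$ absolute,
\[
\E_\sigma\sup_{\theta,\theta'}
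\Bigl\|\frac1n\sum_{i=1}^n\sigma_iy_i\,\psi_{\theta',M'}(x_i)
\bigl(\psi_{\theta,M}-\psi_{\theta,N}\bigr)(x_i)\Bigr\|
\le
C\sqrt{\frac{(d+1)\,r_N(\mu_S)+\eta_d^2}n}.
\]
\end{lemma}

\begin{proof}
For $a\ge1$, the function $\rho_a(t)=\rho(at)/a=t_+/(1+at_+)$ is $1$-Lipschitz with
values in $[0,1]$. Taking $a=1+\norm\theta$ and dividing $\theta$ by $a$, and doing
the same for $\theta'$, we can write each product in the statement as
\begin{equation}
F=\rho_{a'}\bigl(b'+\ip{w'}{H_{M'}}\bigr)
\Bigl[\rho_a\bigl(b+\ip w{H_M}\bigr)-\rho_a\bigl(b+\ip w{H_N}\bigr)\Bigr]
\label{eq:F}
\end{equation}
with $\norm w,\norm{w'}\le1$. Split the parameters into
\[
p=(a,a',b,b',P_dw,P_dw')\in[1,\infty)^2\times\R^{2d+2},
\qquad
t=(v,v')=\bigl((I-P_d)w,(I-P_d)w'\bigr).
\]
Let $T$ be the set of such pairs $t$ with $\norm v,\norm{v'}\le1$, and let
$\mathcal F$ contain all functions $F_{p,t}$ with $t\in T$ and $p$ unrestricted.
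This class contains $0$. Apply (F1) and (F2) to the process
$X_F=\|n^{-1/2}\sum_i\sigma_iy_iF(x_i)\|$. The left side of the claim is then at most
$C\gamma_2(\mathcal F,\norm\cdot_S)/\sqrt n$.

\paragraph{The tail parameters.}
Give $T$ the pseudometric induced by the seminorm
\[
|t|^2:=3\Bigl(\norm{\ip v{H_M}}_S^2+\norm{\ip v{H_N}}_S^2
+\norm{\ip{v'}{H_{M'}}}_S^2\Bigr).
\]
Both factors in \eqref{eq:F} are bounded by one, so
$\|F_{p,t}-F_{p,\tilde t}\|_S\le|t-\tilde t|$ for every $p$. With independent
standard normal variables $g_i,g_i',g_i''$, this is the canonical pseudometric of
\[
\sqrt{\frac3n}\,\sum_{i=1}^n\Bigl(g_i\ip v{H_M(x_i)}+g_i'\ip v{H_N(x_i)}
+g_i''\ip{v'}{H_{M'}(x_i)}\Bigr).
\]
The vectors $v,v'$ vanish on the first $d$ coordinates. By Cauchy--Schwarz, the
expected supremum of this process is at most $3\sqrt3\,\eta_d$. Hence (F1) supplies
sets $T_k\subset T$ with $|T_k|\le2^{2^k}$ and
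\begin{equation}
\sup_{t\in T}\sum_{k\ge0}2^{k/2}\dist(t,T_k)\le C\eta_d .
\label{eq:tail-chain}
\end{equation}

\paragraph{The head parameters.}
Fix $t$ and put $R=r_N(\mu_S)^{1/2}$. Because $d\le N$, all the functions $F_{p,t}$
have the envelope $|\ip v{(P_M-P_N)H}|$, whose norm is at most $R$. Distinguish the
signs of the three arguments in \eqref{eq:F} and clear the positive denominators.
The condition $y<F_{p,t}(x)$ becomes a fixed Boolean formula in polynomial
inequalities of bounded degree. Its parameters are the $2d+4$ entries of $p$, and its
other variables are $y$, $H_d(x)$ and the three inner products involving $v,v'$. By
(F3) and (F4), for every $k\ge0$ the family $\{F_{p,t}\}_p$ has a net
$\mathcal N_k(t)$ with at most $2^{2^k}$ elements and radius
\[
\delta_k=CR\exp\Bigl(-\frac{2^k}{C(d+1)}\Bigr).
\]
(When $\delta_k\ge2R$, a single element suffices.)

\paragraph{Combining the nets.}
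Set $\mathcal F_0=\{0\}$ and $\mathcal F_{k+1}=\bigcup_{t\in T_k}\mathcal N_k(t)$, so
that $|\mathcal F_{k+1}|\le2^{2^{k+1}}$. Moving first $t$ and then $p$ gives
$\dist(F_{p,t},\mathcal F_{k+1})\le\dist(t,T_k)+\delta_k$. By
\eqref{eq:tail-chain},
\[
\gamma_2(\mathcal F,\norm\cdot_S)
\le R+C\eta_d+\sqrt2\sum_{k\ge0}2^{k/2}\delta_k
\le C\bigl(\eta_d+R\sqrt{d+1}\bigr).
\qedhere
\]
\end{proof}

\begin{theorem}[Exact complexity of the truncation error]\label{thm:rad}
Let $\mathcal T_N=\{\pm(\psi_\theta-\psi_{\theta,N}):\theta\in\Pcal\}$. For all
$0\le N<\infty$ and $n\ge1$,
\begin{equation}
\boxed{
\sup_{S\in\X^n}\Rad_S(\mathcal T_N)
\asymp
\min\Biggl\{\eta_N,\sqrt{\frac{\Lambda(\eta_N^2)}n}\Biggr\}.
}
\label{eq:rad}
\end{equation}
The upper constant is absolute, and the lower one depends only on $\norm\alpha$.
\end{theorem}

\begin{proof}
Write $\eta=\eta_N$ and $\tau=\eta^2$. The upper bound $\eta$ follows from
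\eqref{eq:trunc}. For the other upper bound, use Lemma~\ref{lem:chain} with $y_i=1$,
$M=\infty$ and $\theta'=(0,1)$, for which $\psi_{\theta',M'}=1/4$. The integer $d$ in
\eqref{eq:Lambda} is at most $N$, and
$(d+1)r_N(\mu_S)+\eta_d^2\le\tau+\Lambda(\tau)\le2\Lambda(\tau)$.

For the lower bound, the indices $j\le N$ have clipped mass $\Lambda(\tau)-\tau$.
Lemma~\ref{lem:group} gives groups $I_1,\ldots,I_g$ among them, with
$\Lambda(\tau)\le2(g+1)\tau$. Suppose first that $g\ge1$. Let $q$ be the largest
power of two not exceeding $\min\{g,n\}$, and let $(\zeta_{la})$ be a Hadamard matrix
of order $q$. For $l\le q$, define a point $x^{(l)}$ with coordinates
$\alpha_j\zeta_{la}$ for $j\in I_a$, $a\le q$, with coordinates $\alpha_j$ for $j>N$,
and with all other coordinates zero.

Given $\omega\in\{\pm1\}^q$, the solution $v$ of $\sum_av_a\zeta_{la}=\eta\omega_l$,
$l\le q$, has norm $\eta$. By \eqref{eq:lift}, it corresponds to weights of norm at
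most one on the first $N$ coordinates. Complete these by $w_j=\alpha_j/\eta$ for
$j>N$, and take $b=0$. Then $\norm\theta\le\sqrt2$ and
\[
(\psi_\theta-\psi_{\theta,N})(x^{(l)})
=\frac{\rho(2\eta)-\rho(\eta)}{1+\norm\theta}\,\mathbf 1_{\{\omega_l=1\}},
\qquad
\rho(2\eta)-\rho(\eta)\ge\frac\eta{(1+2\norm\alpha)^2}.
\]
Let $S$ consist of these points, each repeated at least $\lfloor n/q\rfloor$ times.
Choose $\omega_l$ to be the sign of the sum of the $\sigma_i$ attached to $x^{(l)}$.
Khintchine's inequality gives $\Rad_S(\mathcal T_N)\ge c\eta\sqrt{q/n}$, which is the
required bound.

If $g=0$, then $\Lambda(\tau)\le2\tau$. Repeat the point $\alpha$ and use the tail
weights alone. The class contains the constants $\pm\rho(\eta)/2$ on this sample, so
its complexity is at least $c\eta/\sqrt n$.
\end{proof}

\begin{remark}[Interpretation]
For linear functionals of norm one, the left side of \eqref{eq:rad} would be at most
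$\eta_N/\sqrt n$. The additional factor for neurons is $\sqrt{D(\eta_N^2)}$, which
tends to infinity for every envelope. For $\alpha_j=1/j$ and $n\ge\sqrt N$, the
complexity has order $N^{-1/4}n^{-1/2}$. On the other hand, square-summability gives
$\Lambda(\tau)\to0$ as $\tau\downarrow0$, so the corrections do become simpler as the
resolution grows.
\end{remark}

\section{Multilevel greedy regression}\label{sec:greedy}

Assume that $|Y|\le B$ and $f_\star\in\Ball(V)$. Choose scales
$r_0=\tau_0>\tau_1>\cdots>\tau_L\ge0$ with $n(\tau_L)\ge1$, and put
$J_k=J(\tau_k)$; thus $J_0=0$. Let $\widehat\E_k$ denote the average over the
$n(\tau_k)$ examples with $N_i\ge J_k$.

A network $u=\sum_ia_i\psi_{\theta_i}$ is stored through its parameters, and
$u_J=\sum_ia_i\psi_{\theta_i,J}$ is its truncation. We estimate the residual
correlation $\Gamma(u,\theta)=\E[(Y-u_{J_L})\psi_{\theta,J_L}]$ by
\begin{equation}
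\widehat\Gamma(u,\theta)
:=\widehat\E_0\bigl[(Y-u_0)\psi_{\theta,0}\bigr]
+\sum_{k=1}^L\widehat\E_k\Bigl[(Y-u_{J_k})\psi_{\theta,J_k}
-(Y-u_{J_{k-1}})\psi_{\theta,J_{k-1}}\Bigr].
\label{eq:Gamma}
\end{equation}
Every term uses observed coordinates only.

\paragraph{Multilevel normalized greedy algorithm.}
Start from $u^0=0$. At step $t\ge0$, choose $\theta_t$ from a fixed countable dense
subset of $\Pcal$ so that
\[
|\widehat\Gamma(u^t,\theta_t)|\ge\sup_\theta|\widehat\Gamma(u^t,\theta)|-B/\sqrt n .
\]
With $v_t$ the sign of $\widehat\Gamma(u^t,\theta_t)$, set
\[
u^{t+1}=(1-\lambda_t)u^t+\lambda_tVv_t\psi_{\theta_t},
\qquad
\lambda_t=\frac2{t+2}.
\]
The output $\widehat f_m=u^m_{J_L}$ has at most $m$ neurons and weighted cost at most
$V$. We use the prescribed steps of the conditional-gradient method \cite{jaggi}
because a telescoped empirical loss need not be convex.

\begin{theorem}[Greedy learning from mixed resolutions]\label{thm:upper}
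Put $e_k=\sqrt{\Lambda(\tau_{k-1})/n(\tau_k)}$, and suppose that $e_k\le\tau_{k-1}$
for $1\le k\le L$. In either model, for every $m\ge1$,
\begin{equation}
\boxed{
\E\bigl\|\widehat f_m-f_\star\bigr\|_{L^2(\mu)}^2
\le
V^2\tau_L+\frac{16V^2}{m+3}
+C(B+V)V\Bigl(\frac1{\sqrt n}+\sum_{k=1}^Le_k\Bigr),
}
\label{eq:upper}
\end{equation}
where $C$ depends only on $\norm\alpha$.
\end{theorem}

\begin{proof}
Let $\mathcal E$ be the supremum of $|\widehat\Gamma(u,\theta)-\Gamma(u,\theta)|$
over all $\theta$ and all networks with $\sum_i|a_i|\le V$. We first bound
$\E\mathcal E$. Replacing every average in \eqref{eq:Gamma} by an expectation yields
$\Gamma$. Atoms at resolution zero are constants in $[0,1]$, so level zero
contributes at most $\E|\widehat\E_0Y-\E Y|\le B/\sqrt n$.

At level $k\ge1$, write $N=J_{k-1}$, $M=J_k$ and $\tau=\tau_{k-1}$. The function
being averaged is
\begin{equation}
Y(\psi_{\theta,M}-\psi_{\theta,N})
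-u_M(\psi_{\theta,M}-\psi_{\theta,N})
-\psi_{\theta,N}(u_M-u_N).
\label{eq:three}
\end{equation}
After expanding $u$, each term is a combination of the products in
Lemma~\ref{lem:chain}. The coefficients have absolute sum at most $4B$, $V$ and $V$,
respectively. The integer $d$ in \eqref{eq:Lambda} is at most $N$, because
$\alpha_{N+1}^2\le r_N\le\tau$. Let $S$ be the i.i.d.\ sample used at this level. By
symmetrization, Lemma~\ref{lem:chain} and Jensen's inequality, the level contributes
at most
\[
C(B+V)\sqrt{\frac{(d+1)\,\E r_N(\mu_S)+\eta_d^2}{n(\tau_k)}}.
\]
The operator $(I-P_N)H\otimes(I-P_N)H$ has Hilbert--Schmidt norm at most $\eta_N^2$,
and $\eta_N^2\le\Lambda(\tau)\le\norm\alpha\sqrt{\Lambda(\tau)}$. Bounding the
operator norm of its sampling error by the Hilbert--Schmidt norm gives
\[
\E r_N(\mu_S)\le r_N(\mu)+\frac{\eta_N^2}{\sqrt{n(\tau_k)}}
\le\tau+\norm\alpha e_k\le(1+\norm\alpha)\tau .
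\]
By \eqref{eq:Lambda}, the contribution is at most $C(B+V)e_k$. Adding the levels,
which need not be independent, we obtain
\begin{equation}
\E\mathcal E\le C(B+V)\Bigl(n^{-1/2}+\sum_{k=1}^Le_k\Bigr).
\label{eq:E}
\end{equation}

We now analyze the iteration in $L^2(\mu)$. Truncate every atom in a representation
of $f_\star$ at $J_L$, and call the result $\tilde f$. By \eqref{eq:trunc} and
Minkowski's inequality, $\|f_\star-\tilde f\|^2\le V^2\tau_L$. Put
$R_t=f_\star-u^t_{J_L}$, $\phi_t=Vv_t\psi_{\theta_t,J_L}$ and
$\mathcal E'=2\mathcal E+B/\sqrt n$. Since
$\Gamma(u^t,\theta)=\ip{R_t}{\psi_{\theta,J_L}}$, the selection rule gives
\[
\ip{R_t}{\phi_t}\ge V\sup_\theta|\Gamma(u^t,\theta)|-V\mathcal E'
\ge\langle R_t,\tilde f\rangle-V\mathcal E' .
\]
Moreover, $2\langle R_t,\tilde f-u^t_{J_L}\rangle\ge\norm{R_t}^2-\|f_\star-\tilde f\|^2$
and $\|\phi_t-u^t_{J_L}\|\le2V$. Expanding
$R_{t+1}=R_t-\lambda_t(\phi_t-u^t_{J_L})$ shows that
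$G_t:=\norm{R_t}^2-V^2\tau_L-2V\mathcal E'$ satisfies
\[
G_{t+1}\le(1-\lambda_t)G_t+4V^2\lambda_t^2 .
\]
Thus $G_1\le4V^2$. The inequality
$\frac t{(t+2)(t+3)}+\frac1{(t+2)^2}\le\frac1{t+4}$ gives $G_m\le16V^2/(m+3)$ by
induction. Taking expectations and using \eqref{eq:E} proves \eqref{eq:upper}.
\end{proof}

\begin{remark}[One common resolution]
If every $N_i$ equals $N$, take $L=1$ and $\tau_1=r_N$. For $n$ above a constant,
\eqref{eq:upper} is the bound of \cite[Theorem~8.1]{bfm} in expectation, with $r_N$
as the resolution term and without the doubly logarithmic factor.
\end{remark}

\section{Lower bounds with few fine examples}\label{sec:lower}

Call a learner \emph{$(N,n')$-limited} if it observes coordinates beyond the $N$th in
at most $n'$ examples. It may use arbitrarily many other examples. It may also be
randomized, and it may decide which examples to refine on the basis of everything it
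has seen.

\begin{lemma}[Available groups]\label{lem:available}
There is $c_0>0$, depending only on $\alpha$, with the following property. If
$0<\tau\le r_N$, then there are an integer $d\ge\max\{1,c_0D(\tau)\}$ and disjoint
sets $I_0,\ldots,I_{2d}$ of mass at least $c_0\tau$, with $I_0\subset\{j>N\}$. In
model {\rm(O)} these sets are singletons.
\end{lemma}

\begin{proof}
In (G), run the procedure of Lemma~\ref{lem:group} on $\{j>N\}$. Let $I_0$ be the
first group, or the whole tail if no group closes. Its mass is at least $\tau$ and
its clipped mass is at most $2\tau$. The remaining indices contain
$g\ge(D(\tau)-3)/2$ further groups. In (O), take $I_0=\{N+1\}$. There are
$g=\lfloor\tau^{-1/(2s)}\rfloor-1$ other indices with $\alpha_j^2\ge\tau$, and
$D(\tau)\asymp\tau^{-1/(2s)}$.

In both cases $d=\lfloor g/2\rfloor$ works for all $\tau$ below a constant
$\tau_*>0$. For $\tau_*\le\tau\le r_N$, use the sets constructed for $\tau_*/2$ and
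decrease $c_0$.
\end{proof}

\begin{theorem}[The cost of scarce fine examples]\label{thm:lower}
Let $0<\tau\le r_N$, let $d$ be as in Lemma~\ref{lem:available}, and let
$1\le\ell\le d$ be an integer. In either model, every $(N,n')$-limited learner has
worst-case risk at least
\begin{equation}
c\,\min\Biggl\{\frac\tau{\ell^3},\ \frac1{\ell^{3/2}}\sqrt{\frac{d\tau}{n'}},\
\binom d\ell\frac d{n'}\Biggr\}.
\label{eq:lower}
\end{equation}
\end{theorem}

\begin{proof}
We use Assouad's method \cite{tsybakov}. Let $\zeta_0,\ldots,\zeta_{2d}$ be
independent uniform signs. Set $h_j=\alpha_j\zeta_a$ for $j\in I_a$, and $h_j=0$
elsewhere. The resulting law $\mu$ belongs to the model.

\paragraph{The targets.}
Let $Q$ equal $-\cos$ on $[-2\pi,(\ell+2)\pi]$, extended continuously by constants.
Then $Q'$ is Lipschitz and $\int|Q''|=2(\ell+4)$. Define
\[
\varphi(z):=\tfrac12\bigl[Q(z+\pi/2)-Q(z-\pi/2)\bigr].
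\]
This function is $1$-Lipschitz, is bounded by one, and equals $\sin z$ on
$[-\pi,(\ell+1)\pi]$.

Fix a family $\mathcal A$ of $p$ distinct $\ell$-element subsets of
$\{d+1,\ldots,2d\}$. For $A\in\mathcal A$ and
$\omega\in\{\pm1\}^{\mathcal A\times\{1,\ldots,d\}}$, put
\[
W_A=\sum_{a\in A}\frac{1-\zeta_a}2,
\qquad
\chi_A=\prod_{a\in A}\zeta_a=(-1)^{W_A},
\qquad
S_A=\frac1{\sqrt d}\sum_{l=1}^d\omega_{A,l}\,\zeta_l .
\]
With an amplitude $\delta>0$, the targets are
\[
f_\omega=\zeta_0\,g_\omega,
\qquad
g_\omega=\delta\sum_{A\in\mathcal A}\varphi(S_A+\pi W_A).
\]

\paragraph{Membership in the weighted ball.}
For $z=S_A+\pi W_A$, Taylor's formula for $Q$ gives
\[
\zeta_0\varphi(z)=\frac12\int Q''(u)
\Bigl[\bigl(z+\tfrac\pi2\zeta_0-u\bigr)_+-\bigl(z-\tfrac\pi2\zeta_0-u\bigr)_+\Bigr]du .
\]
By \eqref{eq:lift}, the affine functions in this integral have weights of norm at
most $C\sqrt{\ell/\tau}$. Their biases are at most $C\ell$ in absolute value, and
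this is also at most $C\sqrt{\ell/\tau}$ because $c_0\ell\tau\le\norm\alpha^2$. By
Lemma~\ref{lem:relu}, $f_\omega$ has a version in
$\Ball(Cp\delta\ell^{3/2}/\sqrt\tau)$. Hence there is $c_1>0$ such that
\begin{equation}
p\delta\le\Delta:=c_1\ell^{-3/2}\sqrt\tau
\label{eq:budget}
\end{equation}
implies both $f_\omega\in\Ball(1)$ and $|g_\omega|\le1/2$. Under
\eqref{eq:budget}, let $Y\in\{\pm1\}$ have conditional mean $f_\omega$.

\paragraph{Separation.}
The functions $\zeta_0\zeta_l\chi_A$, with $1\le l\le d$ and $A\in\mathcal A$, are
orthonormal. If $A'\ne A$, the summand of $g_\omega$ indexed by $A'$ does not depend
on some sign in $A$, so it contributes nothing to
$\ip{f_\omega}{\zeta_0\zeta_l\chi_A}$. The signs $\omega_{A,l}\zeta_l$ are
exchangeable in $l$, and therefore
\begin{equation}
\ip{f_\omega}{\zeta_0\zeta_l\chi_A}=\omega_{A,l}\frac{\delta\vartheta}{\sqrt d},
\qquad
\vartheta:=\E\bigl[S_A\chi_A\,\varphi(S_A+\pi W_A)\bigr].
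\label{eq:coef}
\end{equation}
When $|S_A|\le\pi$ we have $\chi_A\varphi(S_A+\pi W_A)=\sin S_A$. Using
$t\sin t\ge t^2-t^4/6$, $\E S_A^2=1$ and $\E S_A^4\le3$, we find
\[
\vartheta\ge\E[S_A\sin S_A]-2\,\E\bigl[|S_A|\mathbf 1_{\{|S_A|>\pi\}}\bigr]
\ge\frac12-\frac6{\pi^3}>\frac14 .
\]

\paragraph{Information.}
Give the learner, for every example, the label and all signs except $\zeta_0$. The
conditional probability mass function of $(\zeta_0,Y)$ given the other signs is
$\frac14(1+y\zeta_0g_\omega)$. Hence the law of this free information does not
depend on $\omega$. Conditionally on it, the products $Y\zeta_0$ of the different
examples are independent signs with means $g_\omega$. Because
$I_0\subset\{j>N\}$, the learner sees at most $n'$ of these products.

If $\omega$ and $\omega'$ differ in one entry, then
$|g_\omega-g_{\omega'}|\le2\delta/\sqrt d$ everywhere. Whichever example is refined
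next, the conditional Kullback--Leibler divergence of the new observation is at most
\[
\frac{(g_\omega-g_{\omega'})^2}{1-g_{\omega'}^2}\le\frac{16\delta^2}{3d}.
\]
Suppose that $\delta^2\le d/(11n')$. By the chain rule, the divergence between the
laws of all observations is at most $1/2$. By Pinsker's inequality, so is their total
variation distance.

\paragraph{Choice of parameters.}
Draw $\omega$ uniformly, and estimate $\omega_{A,l}$ by the sign of
$\langle\widehat f,\zeta_0\zeta_l\chi_A\rangle$. Each of these $pd$ estimates is
wrong with probability at least $1/4$. By \eqref{eq:coef} and Bessel's inequality,
the average risk is at least
\[
\frac{pd}4\cdot\frac{\delta^2}{16d}=\frac{p\delta^2}{64}.
\]
Take $\delta=\min\{\Delta,\sqrt{d/(11n')}\}$ and
$p=\min\{\lfloor\Delta/\delta\rfloor,\binom d\ell\}$. Then \eqref{eq:budget} holds,
and $p\delta^2\ge\min\{\Delta\delta/2,\binom d\ell\delta^2\}$. This gives
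\eqref{eq:lower}.
\end{proof}

\begin{corollary}[Three regimes]\label{cor:lower}
Let $0<\tau\le r_N$, and put $E=\min\{\tau,\sqrt{\Lambda(\tau)/n'}\}$. The worst-case
risk of an $(N,n')$-limited learner is at least
\begin{enumerate}[label=\textup{(\alph*)}]
\item $c\tau$, if $n'\le\Lambda(\tau)/\tau^2$;
\item $c_AE$, if $n'\le(2D(\tau))^A$ for an integer $A\ge1$;
\item $c_qE/\log^{2q+3}(n'+2)$, if $\inf_jj^q\alpha_j>0$.
\end{enumerate}
The constants depend on $\alpha$ and on their subscripts.
\end{corollary}

\begin{proof}
Recall that $d\tau\ge c_0\Lambda(\tau)$. For (a), take $\ell=1$; the last two terms
in \eqref{eq:lower} are then at least $\sqrt{c_0}\,\tau$ and $c_0\tau$. For (b), take
$\ell=\min\{A,d\}$. Then $\binom d\ell\ge c_Ad^A\ge c_An'$, so the last term is
bounded below by a constant.

For (c), put $\ell=\lceil\log_2(n'+2)\rceil$ and $j=\lceil2\ell/c_0\rceil$, and apply
the theorem at the scale $\tau'=\min\{\tau,\alpha_j^2\}$. Since $D(\tau')\ge j$, we
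have $d\ge2\ell$ and $\binom d\ell\ge2^\ell\ge n'$. Finally,
$\Lambda(\tau')/\Lambda(\tau)\ge\tau'/\tau\ge c_q\ell^{-2q}$.
\end{proof}

\section{End-to-end minimax guarantee}\label{sec:main}

\begin{theorem}[Minimax risk of a resolution profile]\label{thm:main}
In either model, associate with a profile $\mathbf N$ the number
\begin{equation}
\boxed{
\Phi(\mathbf N):=\sup_{0<\tau\le r_0}
\min\Biggl\{\tau,\sqrt{\frac{\Lambda(\tau)}{n(\tau)}}\Biggr\}.
}
\label{eq:Phi}
\end{equation}
\begin{enumerate}[label=\textup{(\alph*)}]
\item For every profile, $\Mm(\mathbf N)\le C\,\Phi(\mathbf N)\log(n+2)$.

\item If $\inf_jj^q\alpha_j>0$, then for every profile,
$\Mm(\mathbf N)\ge c_q\,\Phi(\mathbf N)/\log^{2q+3}(n+2)$.

\item Suppose that fine examples are scarce, in the sense that for some $A\ge1$ and
$a>0$,
\begin{equation}
\frac{n(\tau')}{\Lambda(\tau')}
\le A\Bigl(\frac{\tau'}\tau\Bigr)^{a}\frac{n(\tau)}{\Lambda(\tau)},
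\qquad0<\tau'\le\tau\le r_0 .
\label{eq:scarce}
\end{equation}
Then $\Mm(\mathbf N)\asymp\Phi(\mathbf N)$, with constants depending only on
$\alpha$, $A$ and $a$.
\end{enumerate}
The upper bounds are attained by the multilevel greedy estimator with
$m=\lceil1/\Phi(\mathbf N)\rceil$.
\end{theorem}

\begin{proof}
Write $\Phi=\Phi(\mathbf N)$ and $e(\tau)=\sqrt{\Lambda(\tau)/n(\tau)}$. The choice
$\tau=r_0$ shows that $\Phi\ge cn^{-1/2}$. Let $\tau_k=4^{-k}r_0$, and let $L$ be the
largest index with $\tau_L>\Phi$, or $L=0$ if there is none. Then $\tau_L\le4\Phi$
and $L\le C\log(n+2)$.

For $1\le k\le L$ we have $\tau_k>\Phi$, so the definition of $\Phi$ forces
$e(\tau_k)\le\Phi$. In particular $n(\tau_k)\ge1$. Since
$\Lambda(4\tau)\le4\Lambda(\tau)$,
\[
e_k\le2e(\tau_k)\le2\Phi\le\tau_{k-1}.
\]
Theorem~\ref{thm:upper} now gives (a). Under \eqref{eq:scarce} we also have
$e(\tau_k)\le\sqrt A\,2^{-a(L-k)}e(\tau_L)$. The sum in \eqref{eq:upper} is then
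geometric, which proves the upper bound in (c).

For the lower bounds, fix $0<\tau\le r_0$ and put $N=\max\{J(\tau)-1,0\}$. Then
$\tau\le r_N$, and every learner with profile $\mathbf N$ is $(N,n(\tau))$-limited.
Corollary~\ref{cor:lower}(c), followed by a supremum over $\tau$, gives (b). For (c),
choose $\tau$ with $\min\{\tau,e(\tau)\}\ge\Phi/2$, and set $\tau'=\Phi/(2\sqrt A)$.
By \eqref{eq:scarce}, $e(\tau')\ge e(\tau)/\sqrt A\ge\tau'$.
Corollary~\ref{cor:lower}(a) at the scale $\tau'$ gives $\Mm(\mathbf N)\ge c\tau'$.
\end{proof}

The simplest mixed sample has two resolutions. In that case the logarithms can be
removed throughout the polynomial range of fine sample sizes.

\begin{corollary}[The value of coarse data]\label{cor:two}
Suppose that $n'$ of the $n$ examples are fully resolved, and that the others have
resolution $N$, where $1\le N<\infty$. Put
$E=\min\{r_N,\sqrt{\Lambda(r_N)/n'}\}$. If $n'\le(2D(r_N))^A$ for an integer $A\ge1$,
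then
\[
c_AE\le\Mm(\mathbf N)\le C\bigl(E+n^{-1/2}\bigr).
\]
In particular, for $\alpha_j=1/j$ in model {\rm(G)}, with $n'$ at most polynomial in
$N$ and $n\ge E^{-2}$,
\[
\Mm(\mathbf N)\asymp\min\Bigl\{\frac1N,\ \frac1{N^{1/4}\sqrt{n'}}\Bigr\}.
\]
\end{corollary}

\begin{proof}
The lower bound is Corollary~\ref{cor:lower}(b). For the upper bound, apply
Theorem~\ref{thm:upper} with the scales $(r_0,r_N,0)$ if $E<r_N$, and with the scales
$(r_0,r_N)$ otherwise. The condition $e_1\le r_0$ fails only for bounded $n$, where
$\Mm(\mathbf N)\le1$ suffices. The last claim follows from \eqref{eq:power}.
\end{proof}

In this example, the fine observations do not improve the order of the risk until
there are about $N^{3/2}$ of them. Beyond that point, abundant coarse data give the
risk that the usual square-root rate would assign to $n'\sqrt N$ examples.

We finally let the learner design the profile.

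\begin{corollary}[Optimal acquisition cost]\label{cor:cost}
Let $\alpha_j=j^{-s}$, and let an example with final resolution $N\ge1$ cost
$N^\kappa$, where $\kappa>0$. Let $T(\eps)$ be the infimum of the budgets with which
an adaptive learner can have worst-case risk at most $\eps$. With $\beta$ as in
\eqref{eq:power}, put
\[
\xi:=1+\frac1{2s}+\frac\kappa\beta .
\]
The following hold as $\eps\downarrow0$, with constants depending on $s$ and
$\kappa$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\xi>2$, then $T(\eps)\asymp\eps^{-\xi}$.
\item If $\xi\le2$, then $T(\eps)$ has order $\eps^{-2}$ up to logarithmic factors,
and $T(\eps)\le C\eps^{-2}$ when $\xi<2$.
\item If all examples have the same resolution, fixed in advance, the least cost has
order $\eps^{-2-\kappa/\beta}$ up to logarithmic factors.
\end{enumerate}
One nonadaptive profile, independent of $\kappa$, gives the upper bounds in {\rm(a)}
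and {\rm(b)}. It has $O(\eps^{-2})$ examples, of which $O(\eps^{-1-1/(2s)})$ are at
its finest resolution.
\end{corollary}

\begin{proof}
Let $\tau_k=4^{-k}r_0$, and let $L$ be the least index with $\tau_L\le\eps$. For
$1\le k\le L$, put $b_k=\min\{k,L+1-k\}$ and take
\[
\bigl\lceil\eps^{-2}\Lambda(\tau_{k-1})\,b_k^4\bigr\rceil
\]
examples at resolution $J(\tau_k)$. Then $e_k\le\eps b_k^{-2}\le\tau_{k-1}$, so
Theorem~\ref{thm:upper} gives risk at most $C\eps$. By \eqref{eq:power}, the numbers
of examples are as stated, and the cost is at most
\[
C\eps^{-2}\sum_{k=1}^L\tau_k^{2-\xi}\,b_k^4 .
\]
The sum is $O(\eps^{2-\xi})$ if $\xi>2$, is $O(L^5)$ if $\xi=2$, and is $O(1)$ if
$\xi<2$. Rescaling $\eps$ by a constant proves the upper bounds in (a) and (b). The
upper bound in (c) uses the two scales $(r_0,\eps)$ and $O(\eps^{-2})$ examples.

For the lower bounds, take $\tau=C\eps$ with $C$ large. By
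Corollary~\ref{cor:lower}(a), a learner with risk at most $\eps$ must be allowed more
than
\[
\Lambda(\tau)/\tau^2\asymp\eps^{-1-1/(2s)}
\]
examples of resolution at least $J(\tau)\asymp\eps^{-1/\beta}$. These cost at least
$c\eps^{-\xi}$. Corollary~\ref{cor:lower}(c) with $N=0$ and $\tau=r_0$ shows that it
also needs at least $c\eps^{-2}/\log^C(1/\eps)$ examples in all. This proves the
lower bounds in (a) and (b). In (c), all of these examples must have resolution at
least $J(\tau)$.
\end{proof}

For $\alpha_j=1/j$ and $\kappa=1$, the cost is the number of recorded coordinates.
Its exponents in $1/\eps$ are as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
Input laws & Common resolution & Mixed resolutions\\
\midrule
Arbitrary, model (G) & $3$ & $5/2$\\
Orthogonal coordinates, model (O) & $5/2$ & $2$\\
\bottomrule
\end{tabular}
\end{center}
For general $s$ and $\kappa=1$, the cost exponent equals the sample-size exponent $2$
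exactly when $s\ge(3+\sqrt5)/4$ in (G), and exactly when $s\ge1$ in (O).

\section{Hilbert-valued targets}\label{sec:hilbert}

Let $\mathcal Y$ be a nonzero separable Hilbert space. As in \cite[Section~10]{bfm},
the vector-valued ball of radius $V$ consists of the maps
$\int\psi_\theta\,v(\theta)\,d\nu(\theta)$, where $\nu\ge0$ has mass at most $V$ and
$\norm{v(\theta)}_{\mathcal Y}\le1$. Formula \eqref{eq:Gamma} now defines an element
of $\mathcal Y$. In the algorithm, replace its absolute value by its norm and its
sign by its direction, chosen arbitrarily at zero.

\begin{theorem}[Vector responses]\label{thm:vector}
If $\norm Y_{\mathcal Y}\le B$ and the regression map belongs to the vector-valued
ball of radius $V$, then Theorem~\ref{thm:upper} holds in $L^2(\mu;\mathcal Y)$. The
results of Sections~\ref{sec:lower} and~\ref{sec:main} hold for the vector-valued
unit ball. No constant depends on $\mathcal Y$.
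\end{theorem}

\begin{proof}
Lemma~\ref{lem:chain} allows vector multipliers, so it applies to the first term of
\eqref{eq:three} with $y_i=Y_i/B$. The other two terms are combinations of scalar
products of atoms, with vector coefficients whose norms sum to at most $V$. At level
zero, $\E\|\widehat\E_0Y-\E Y\|_{\mathcal Y}\le B/\sqrt n$. This proves
\eqref{eq:E}. The analysis of the iteration uses only inner products, and
$\ip{R_t}{\psi_{\theta,J_L}v}=\ip{\Gamma(u^t,\theta)}v_{\mathcal Y}$, so it applies in
$L^2(\mu;\mathcal Y)$. For the lower bounds, multiply the scalar responses by a fixed
unit vector and project the estimator onto that vector.
\end{proof}

\section*{Discussion and Conclusion}

\paragraph{What is sharp and what remains open.}
Theorem~\ref{thm:rad}, Theorem~\ref{thm:main}(c), Corollary~\ref{cor:two} with
abundant coarse data, and Corollary~\ref{cor:cost}(a) are sharp up to constants. For
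a general profile we have not determined the logarithmic factors. For envelopes that
decay faster than every power, \eqref{eq:Phi} still gives an upper bound, but we do
not claim a matching lower bound for every profile.

\paragraph{How resolutions are assigned.}
The upper bound treats the profile as fixed. It therefore also applies to a random
profile that is independent of the data. If the resolution of an example depends on
its content, the averages in \eqref{eq:Gamma} can be biased. The lower bound shows
that choosing resolutions in this way on purpose does not improve the cost exponents.

\paragraph{Computation.}
As in \cite{bfm}, each greedy step is a nonconvex search over neuron parameters. The
results concern the data that must be recorded, and give no bound on running time.

\paragraph{Conclusion.}
With a common resolution, the statistical bound of \cite{bfm} uses the envelope only
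through its norm. With mixed resolutions, the whole function $\Lambda$ matters. It
specifies the number of examples that must be resolved at each scale, and a
multilevel greedy procedure needs no more than that number, up to logarithmic
factors.

\begin{thebibliography}{99}

\bibitem{bfm}
P.~M.~Bern\'a, A.~Falc\'o, and D.~Mond\'ejar,
\newblock Resolution-consistent greedy neural approximation on infinite-dimensional
spaces,
\newblock arXiv:2608.20812, 2026.

\bibitem{cesabianchi}
N.~Cesa-Bianchi, S.~Shalev-Shwartz, and O.~Shamir,
\newblock Efficient learning with partially observed attributes,
\newblock \emph{Journal of Machine Learning Research}, 12:2857--2878, 2011.

\bibitem{creutzig}
J.~Creutzig, S.~Dereich, T.~M\"uller-Gronbach, and K.~Ritter,
\newblock Infinite-dimensional quadrature and approximation of distributions,
\newblock \emph{Foundations of Computational Mathematics}, 9:391--429, 2009.

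\bibitem{giles}
M.~B.~Giles,
\newblock Multilevel Monte Carlo path simulation,
\newblock \emph{Operations Research}, 56(3):607--617, 2008.

\bibitem{goldberg}
P.~W.~Goldberg and M.~R.~Jerrum,
\newblock Bounding the Vapnik--Chervonenkis dimension of concept classes
parameterized by real numbers,
\newblock \emph{Machine Learning}, 18:131--148, 1995.

\bibitem{heeringa}
T.~J.~Heeringa, L.~Spek, F.~L.~Schwenninger, and C.~Brune,
\newblock Embeddings between Barron spaces with higher-order activation functions,
\newblock \emph{Applied and Computational Harmonic Analysis}, 73, 2024.

\bibitem{heinrich}
S.~Heinrich,
\newblock Monte Carlo complexity of global solution of integral equations,
\newblock \emph{Journal of Complexity}, 14(2):151--175, 1998.

\bibitem{jaggi}
M.~Jaggi,
\newblock Revisiting Frank--Wolfe: Projection-free sparse convex optimization,
\newblock in \emph{International Conference on Machine Learning}, 2013.

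\bibitem{klusowski}
J.~M.~Klusowski and A.~R.~Barron,
\newblock Minimax lower bounds for ridge combinations including neural nets,
\newblock in \emph{IEEE International Symposium on Information Theory}, 2017.

\bibitem{kukliansky}
D.~Kukliansky and O.~Shamir,
\newblock Attribute efficient linear regression with data-dependent sampling,
\newblock arXiv:1410.6382, 2014.

\bibitem{lye}
K.~O.~Lye, S.~Mishra, and R.~Molinaro,
\newblock A multi-level procedure for enhancing accuracy of machine learning
algorithms,
\newblock \emph{European Journal of Applied Mathematics}, 32(3):436--469, 2021.

\bibitem{mendelson}
S.~Mendelson,
\newblock Geometric parameters of kernel machines,
\newblock in \emph{Computational Learning Theory (COLT 2002)}, Springer, 2002.

\bibitem{pinelis}
I.~Pinelis,
\newblock Optimum bounds for the distributions of martingales in Banach spaces,
\newblock \emph{Annals of Probability}, 22(4):1679--1706, 1994.

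\bibitem{rowbottom}
J.~Rowbottom, S.~Fresca, P.~Li\`o, C.-B.~Sch\"onlieb, and N.~Boull\'e,
\newblock Multi-level Monte Carlo training of neural operators,
\newblock arXiv:2505.12940, 2025.

\bibitem{sabato}
S.~Sabato, N.~Srebro, and N.~Tishby,
\newblock Distribution-dependent sample complexity of large margin learning,
\newblock \emph{Journal of Machine Learning Research}, 14:2119--2149, 2013.

\bibitem{talagrand}
M.~Talagrand,
\newblock \emph{Upper and Lower Bounds for Stochastic Processes},
\newblock Springer, 2014.

\bibitem{tsybakov}
A.~B.~Tsybakov,
\newblock \emph{Introduction to Nonparametric Estimation},
\newblock Springer, 2009.

\bibitem{vdvw}
A.~W.~van der Vaart and J.~A.~Wellner,
\newblock \emph{Weak Convergence and Empirical Processes},
\newblock Springer, 1996.

\end{thebibliography}
\end{document}
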